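# A computational threshold for subgroup analysis of high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for penalized subgroup analysis usually places the oracle estimator among the local minimizers of a nonconvex criterion, and leaves open whether it can be found. We study this question for a linear model with $n$ subjects, $p$ covariates of which at most $q$ are active, and at most $K$ latent intercepts. Memberships may depend on the covariates in any way. We assume covariates with Gaussian-type tails, independent errors, sufficiently large intercept gaps and active coefficients, and known bounds on the model size and the errors. A randomized polynomial-time algorithm then returns the oracle estimator with probability tending to one once $n\gg\exp(CK^4)\,q^2\log^2(np)$. Conversely, when $q$ is a power of $n$, a large multiple of $(\log n)^{1/4}$ well-separated subgroups can defeat statistical query algorithms and low-degree tests, even with standard normal covariates. Hence, for $q\asymp n^a$ with $0<a<1/2$ and $\log p=n^{o(1)}$, and with hardness understood in these two models, the critical number of subgroups has order $(\log n)^{1/4}$. Under a larger separation, exhaustive search can handle a power of $n$.

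## 1 Introduction

Patients with the same recorded characteristics often respond differently to a treatment, and a simple way to describe this is to give each latent subgroup its own intercept. If membership is independent of the covariates, the intercepts act as additional noise, so one can fit the slope first and cluster the residuals afterwards. In observational data, however, membership usually depends on the covariates. The pooled slope is then biased, and slope and subgroups must be found together.

Penalized methods are attractive here because they need no model for membership. Ma and Huang (2017) fuse subject-specific intercepts by a concave pairwise penalty, and Zhang, Wang and Zhu (2019) treat median regression. Cheng and Feng (2020) allow general M-regression losses, a sparse high-dimensional slope, and a number of subgroups growing as a power of $n$. In these papers, and in recent extensions such as Xu, Li and Zheng (2026), the oracle property concerns a local minimizer. It does not say that an algorithm reaches that minimizer.

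Algorithms with global guarantees are known for neighboring models. Mixtures of regressions with Gaussian covariates and independent labels can be learned in polynomial time (Cao, Qi and Wang, 2026). Self-selection by the largest response is also tractable under geometric conditions (Cherapanamjeri et al., 2023; Zhou, 2026). List-decodable regression makes no assumption outside one well-spread group, but for a group of proportion $1/K$ its cost is $p^{\mathrm{poly}(K)}$ (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020). There is evidence that a growing exponent is necessary for that problem (Diakonikolas et al., 2021). On the negative side, continuous learning with errors (Bruna et al., 2021) can be viewed as a subgroup model whose intercepts form a long arithmetic progression. To our knowledge, the boundary between tractable and intractable numbers of subgroups has not been located.

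In this paper we determine its order. For covariates with Gaussian-type tails, and under conditions on the errors and the signal sizes, we compute the oracle estimator in polynomial time when $n\gg\exp(CK^4)q^2\log^2(np)$. The exponent of the running time does not depend on $K$, and neither the membership rule nor the group sizes are restricted. For $q$ a power of $n$, we then prove statistical query and low-degree lower bounds at $K=C(\log n)^{1/4}$. These are bounds for two standard classes of methods, not for all polynomial-time algorithms. Within those classes they rule out a general computational guarantee over the growth range for $K$ considered by Cheng and Feng (2020).

The fourth power has a simple source. Under a wrong slope, a subject whose prediction error is close to a difference of two intercepts looks like a well-fitted member of another subgroup. There are about $K^2$ differences. They can mask prediction errors out to about $K^2$ standard deviations, but no further, and the normal mass beyond that point is $\exp\{-\Theta(K^4)\}$. Our algorithm uses the subjects who cannot be masked, and our lower bound arranges that the sample contains none.

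Several tools are borrowed. Random moves guided by residual-weighted moments appear in Li and Liang (2018), Chen, Li and Song (2020) and Chen, Klivans and Meka (2021). Diakonikolas et al. (2026) exploit the tails of the design under covariate-dependent contamination. Our convex program is dual to a relaxation of sparse principal components (d'Aspremont et al., 2007; Vu et al., 2013), and we use hard thresholding as in Jain, Tewari and Kar (2014). The passage from matched moments to lower bounds follows Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024). The new ingredients are the role of the difference set, a bound on its gaps over all scales at once, and a membership rule showing that this bound is attained in order.

Section 2 describes the model, and Section 3 gives the algorithm and its convergence analysis. Section 4 contains the oracle property, the lower bounds and the threshold. Section 5 concludes. All proofs are in the Supplementary Material.

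## 2 Model Setting

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with

$$y_i=\mu_i+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Let $\mathcal A$ be the set of distinct values of the $\mu_i$, and let $\Delta$ be the smallest distance between two of them. Subjects with the same intercept form a subgroup. Throughout, $|\mathcal A|\le K$ and $\beta$ has at most $q$ nonzero entries, where $K,q\ge1$ are known bounds that may grow with $n$. The vector $\mu$ may depend in any way on the whole design matrix $X$.

For a convex loss $\rho$, the oracle estimator minimizes $\sum_i\rho(y_i-m_i-x_i^Tb)$ over vectors $(m_i)$ that are constant on the true subgroups and vectors $b$ supported on the true active set. Ties are broken by a fixed rule. Once the subgroups and the active set are known, this is an ordinary convex fit.

We write $r_i(b)=y_i-x_i^Tb$ for the residuals and $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $(\cdot)_+$ sets negative eigenvalues to zero. The map $\Pi_k$ keeps the $k$ entries of a vector that are largest in absolute value.

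## 3 Proposed Algorithm

The procedure has two stages: a global search for the slope, and a local refinement. Besides $K$ and $q$, it is given a bound $\omega>0$ on the errors and the fixed constant $\kappa\ge1$ in the following condition.

**(C1)** The $x_i$ are independent and identically distributed. For every unit vector $v$ and every real $t$, we have $\mathrm E\exp(t\,x_i^Tv)\le\exp(\kappa t^2/2)$, and $x_i^Tv$ has a density lying between $\kappa^{-1}\exp(-\kappa t^2)$ and $\kappa$.

Condition (C1) holds for $N(0,\Sigma)$ with unknown $\Sigma$ whose eigenvalues are bounded away from zero and infinity. It still holds after adding an independent centered sub-Gaussian vector. Unless stated otherwise, $c,C,C_1,C_2,\dots$ are positive constants depending only on $\kappa$, and $c,C$ may change from line to line.

### 3.1 Search details

Put $\Lambda=\log_2(2+\max_i|y_i|/\omega)$ and

$$R=5\kappa,\quad k=\lceil C_1K^8\rceil q,\quad d=3k,\quad \gamma=e^{-C_2K^4},\quad T=\sqrt{2\kappa\log(2/\gamma)},$$

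$$J=\lceil\log_2(8T)\rceil,\qquad \ell=\lceil C_3K^4\rceil,\qquad N=\lceil e^{C_4K^4}(\Lambda+\log n)\rceil .$$

The large constants $C_1,\dots,C_4$ are fixed in the proofs.

Candidate slopes are compared by a score. Let $W(b)$ be the smallest $w$ such that $K$ closed intervals of radius $w$ contain all but at most $3\gamma n$ of the residuals $r_i(b)$. It is computed by dynamic programming on the sorted residuals.

Directions come from a convex program. For a nonempty set $E$ of subjects, let $M_E=|E|^{-1}\sum_{i\in E}x_ix_i^T$, and solve

$$\min_{Z=Z^T,\ \|Z\|_\infty\le1/d}\ \operatorname{tr}(M_E-2\kappa I-Z)_+ \tag{2}$$

to additive accuracy one. Let $V_E=(M_E-2\kappa I-Z)_+$ at the computed $Z$.

**Algorithm 1 (Search).** Start from $b=0$ and repeat the following trial $N$ times.

1. Set $s_j=2^{-j}\{W(b)+\omega\}$ for $0\le j\le J$. Let $\mathcal G$ consist of the points of $s_J\mathbb Z$ that have more than $3\gamma n$ residuals $r_i(b)$ within distance $(T+2)s_0$. Draw $K$ independent uniform points of $\mathcal G$, and call their set $\hat{\mathcal A}$. Set $b'=b$.

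2. For $j=0,\dots,J-1$, draw $\ell_j$ uniformly from $\{0,\dots,\ell\}$ and make $\ell_j$ moves of the form
$$E=\{i:\operatorname{dist}(r_i(b'),\hat{\mathcal A})>Rs_j+\omega\},\qquad u\sim N(0,V_E),\qquad b'\leftarrow\Pi_k\Big(b'+\frac{s_ju}{2\|u\|^2}\Big).$$

3. Replace $b$ by $b'$ if $W(b')<W(b)$.

A step is skipped if $\mathcal G$ or $E$ is empty, or if $u=0$.

### 3.2 Convergence analysis

Running times count arithmetic operations and random draws, with eigendecompositions and convex programs solved by standard polynomial-time routines. Our condition on the sample size is

$$\exp(CK^4)\,q^2\log^2(np)=o(n) \tag{3}$$

for a sufficiently large $C$.

**Theorem 1.** *Assume (C1) and (3). With probability tending to one over $X$, the following holds simultaneously for all $q$-sparse $\beta$, all $\mu$ with at most $K$ values, and all error vectors with $\#\{i:|\varepsilon_i|>\omega\}\le\gamma n$. Algorithm 1 runs in time polynomial in $n$, $p$ and $\Lambda$. With probability at least $1-1/n$ over its own draws, its output satisfies*

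$$\|b-\beta\|\le CK^2\omega .$$

*If also $\Delta\ge2(R+5)\omega$, the bound improves to $\|b-\beta\|\le C\omega$.*

The first bound needs no separation and does not depend on the sizes of the intercepts or of $\beta$. Up to $\gamma n$ errors may be arbitrary outliers.

### 3.3 Refinement

The second stage fuses pairs of subjects whose residuals are close. It takes a $k$-sparse $b$ and a bound $s_*$ on $\|b-\beta\|$. Set

$$\lambda=C_5s_*\sqrt{\log(eK)},\qquad \zeta=C_6K^3\omega\sqrt{d\log(np)/n},$$

and, writing $r_i=r_i(b)$,

$$U(b)=\frac1{n^2}\sum_{i,j}(r_i-r_j)\,1\{|r_i-r_j|\le\lambda\}\,(x_i-x_j).$$

**Algorithm 2 (Refinement).**

1. Repeat $b\leftarrow\Pi_k\{b+U(b)/(24\kappa)\}$ for $\lceil C_7K^3\log n\rceil$ steps.
2. Sort the residuals, and form subgroups by cutting at every gap larger than $\lambda$.
3. Select the covariates with $|b_j|>\zeta$, and return the M-estimator for this structure.

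After Algorithm 1 we take for $s_*$ the bound $C\omega$ of Theorem 1.

## 4 Asymptotic Properties

We use the following assumptions, with $C$ sufficiently large.

**(A1)** The errors are independent and identically distributed, are independent of $(X,\mu)$, and satisfy $P(\max_i|\varepsilon_i|>\omega)\to0$.

**(A2)** $\Delta\ge C\omega\sqrt{\log(eK)}$.

**(A3)** Every nonzero coefficient satisfies $|\beta_j|\ge CK^7\omega\sqrt{q\log(np)/n}$.

Assumption (A1) needs no moments, although heavy tails make $\omega$ large. For normal errors with variance $\sigma^2$ we may take $\omega=2\sigma\sqrt{\log n}$. A gap of this order is needed to classify every subject even when $\beta$ is known, so under (3) Assumption (A2) loses at most a factor of order $\sqrt{\log\log n}$. Assumption (A3) is used only for variable selection. Subgroups may be arbitrarily small.

**Theorem 2.** *Assume (C1), (A1)–(A3) and (3). With probability tending to one, Algorithms 1 and 2 recover all subgroups and the active set in time polynomial in $n$, $p$ and $\Lambda$. Their output is then the oracle estimator.*

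If computing time is unlimited, the exponential factor in (3) is not needed.

**Theorem 3.** *Assume (C1), (A1), (A3), $\Delta\ge CK^2\omega\sqrt{\log(eK)}$ and $K^{37}q^2\log^2(np)=o(n)$. Then an exhaustive search followed by Algorithm 2 returns the oracle estimator with probability tending to one.*

We have not tried to reduce the exponent 37.

We turn to lower bounds. A statistical query algorithm (Kearns, 1998; Feldman et al., 2017) adaptively submits functions $g(x,y)$ with values in $[-1,1]$. For each it receives an arbitrary number within a given tolerance of $\mathrm Eg(x,y)$. Its other computations are unrestricted. A sample of size $n$ supports a tolerance of about $n^{-1/2}$, and we grant the finer tolerance $1/n$. Low-degree polynomials are a second standard proxy for efficient methods (Kunisky, Wein and Bandeira, 2019).

**Theorem 4.** *Fix $a>0$ and $0<\epsilon<1$. There are constants $C_*,c_*>0$, depending only on $a$ and $\epsilon$, with the following property. Let $n$ be large, $p\ge q\ge n^a$ and $K=\lceil C_*(\log n)^{1/4}\rceil$. There are laws $P_v$ for one observation from (1), indexed by $v\in\{\pm q^{-1/2}\}^q\times\{0\}^{p-q}$, under which*

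$$x\sim N(0,I_p),\qquad \beta=v,\qquad \varepsilon\sim N(0,(\log n)^{-4})\ \text{ independently of }(x,\mu).$$

*They share one set of at most $K$ intercepts, with gaps at least $c_*$ and each of probability at least $c_*/K$. The law of $y$ does not depend on $v$. Moreover:*

*(i) Any statistical query algorithm with tolerance $1/n$ that achieves $\|\hat\beta-v\|<1/2$ with probability at least $1/2$ for every $v$ needs at least $\exp(q^{1-\epsilon}/5)$ queries.*

*(ii) Let $P$ be the law of $n$ observations from $P_v$ with $v$ uniform. Let $Q$ make covariates and responses independent, with the same marginal laws. Then*

$$|\mathrm E_PF-\mathrm E_QF|\le o(1)\,(\operatorname{Var}_QF)^{1/2}$$

*uniformly over all $F$ that are polynomials of degree at most $q^{1-\epsilon}$ in $X$, with arbitrary square-integrable functions of the responses as coefficients.*

The intercepts and the active set may be revealed to the algorithm, so the difficulty does not come from model selection.

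Part (ii) concerns a task easier than estimation. Given an estimator with error $o(1/K)$, check whether $\|\hat\beta\|\ge1/2$ and whether one fresh residual lies within a suitable distance $o(1/K)$ of an intercept. This event has probability tending to one under $P$. Under $Q$ its probability tends to zero, because the residual has conditional density at most one when $\|\hat\beta\|\ge1/2$.

**Corollary 1.** *Let $0<a<1/2$, $q=\lceil n^a\rceil\le p$ and $\log p=n^{o(1)}$.*

*(i) There is $c=c(a,\kappa)>0$ such that, for $K\le c(\log n)^{1/4}$ and under (C1) and (A1)–(A3), the oracle estimator is computed in time polynomial in $n$, $p$ and $\Lambda$ with probability tending to one.*

*(ii) For $K=\lceil C_*(\log n)^{1/4}\rceil$, there are models satisfying (C1) and (A1)–(A3) for which both lower bounds of Theorem 4 hold, although exhaustive search returns the oracle estimator with probability tending to one.*

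## 5 Conclusion

For Gaussian-type covariates, sufficient signal and sparsity $n^a$ with $0<a<1/2$, the oracle estimator can be computed efficiently up to a number of subgroups of order $(\log n)^{1/4}$, whatever the membership rule. Beyond that order, statistical query and low-degree methods fail on some instances that are statistically solvable. Guarantees for such methods with many more subgroups must therefore restrict the membership rule or the intercept configuration, or assume additional information such as a good initial slope.

The constants on the two sides do not match, and we do not claim that the factor $q^2$ is optimal. Condition (C1) excludes bounded and discrete covariates, for which the threshold may differ. The constants in Algorithm 1 are too large for routine data analysis, and we report no simulations. Whether a practical fusion algorithm attains the threshold remains open.

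## SUPPLEMENTARY MATERIAL

### S1 Preliminary lemmas

**Lemma 1.** *Assume (C1), $0<\gamma\le1/e$ and $d^2\log^2(np)=o(\gamma^3n)$. With probability tending to one:*

*(D1) For every $d$-sparse unit vector $v$ and every interval $I$, the proportion of indices with $x_i^Tv\in I$ is within $\gamma$ of $P(x_1^Tv\in I)$.*

*(D2) For every $E$ with $|E|\ge\gamma n$, the minimum in (2) is at most $9\kappa\log(en/|E|)$.*

*(D3) $\max_{i,j}|x_{ij}|\le C\sqrt{\log(np)}$.*

*Proof.* The sets in (D1) have VC dimension $O\{d\log(ep)\}$. The expected uniform deviation is therefore $O[\{d\log(ep)/n\}^{1/2}]=o(\gamma)$. Property (D3) follows from a union bound.

For (D2), let $\mathcal F=\{Y:0\preceq Y\preceq I\}$ and $f_Y(x)=x^TYx-2\kappa\operatorname{tr}Y$. We use the Gaussian linearization of Hsu, Kakade and Zhang (2012). With $g\sim N(0,I)$ independent of $x$, and $Y\in\mathcal F$,

$$\mathrm Ee^{x^TYx/(4\kappa)}=\mathrm Ee^{g^TY^{1/2}x/\sqrt{2\kappa}}\le\mathrm Ee^{g^TYg/4}=\det(I-Y/2)^{-1/2}\le e^{\operatorname{tr}Y/2}.$$

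Hence $\mathrm E(f_Y-4\kappa l)_+\le4\kappa e^{-l}$ for $l\ge0$.

Put $l_0=\lceil\log(1/\gamma)\rceil$ and $B=18\kappa dl_0$. Let $P_n$ be the empirical measure and let $e_i$ be independent random signs. Symmetrization, contraction and the maximal inequality for subexponential variables give

$$\mathrm E\sup_{Y\in\mathcal F,\,\|Y\|_1\le B}|(P_n-P)(f_Y-4\kappa l)_+|\le4B\,\mathrm E\Big\|\frac1n\sum_ie_i(x_ix_i^T-2\kappa I)\Big\|_\infty\le CB\sqrt{\frac{\log(ep)}n}.$$

The sum of these bounds over $l=0,\dots,l_0$ is $o(\gamma^{3/2}l_0^2)=o(\gamma)$. So all the suprema are at most $\gamma$ with probability tending to one.

On this event, take $|E|\ge\gamma n$ and $l=\lceil\log(n/|E|)\rceil$. For $Y\in\mathcal F$ with $\|Y\|_1\le B$,

$$\langle M_E-2\kappa I,Y\rangle\le4\kappa l+\frac n{|E|}(4\kappa e^{-l}+\gamma)\le9\kappa\log\frac{en}{|E|}\le\frac Bd .$$

If $\|Y\|_1>B$, applying this to $BY/\|Y\|_1$ gives $\langle M_E-2\kappa I,Y\rangle\le\|Y\|_1/d$. Finally, $\operatorname{tr}A_+=\max_{Y\in\mathcal F}\langle A,Y\rangle$. By the minimax theorem, the minimum in (2) equals $\max_{Y\in\mathcal F}\{\langle M_E-2\kappa I,Y\rangle-\|Y\|_1/d\}$, which proves (D2). ∎

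For a $d$-sparse unit vector $v$ and any feasible $Z$, we have $|v^TZv|\le1$. Thus, for $|E|\ge\gamma n$,

$$v^TV_Ev\ge v^TM_Ev-2\kappa-1,\qquad v^TM_Ev\le12\kappa\log(en/|E|). \tag{4}$$

**Lemma 2.** *If $\beta$ is $q$-sparse and $k>q$, then $\|\Pi_kz-\beta\|\le\{1+\sqrt{q/(k-q)}\}\|z-\beta\|$ for every $z$.*

*Proof.* We may assume $k<p$. Let $S$ be the retained set and $S_0$ the support of $\beta$. Then $\Pi_kz-\beta=(z-\beta)_{S\cup S_0}-z_{S_0\setminus S}$. The last vector has at most $q$ entries. None exceeds in size any of the at least $k-q$ entries of $z_{S\setminus S_0}=(z-\beta)_{S\setminus S_0}$. ∎

The next lemma says that the differences of the intercepts cannot mask a long range at many scales simultaneously. A separate bound at each scale would lose a factor $\log K$ in the exponent of the running time.

**Lemma 3.** *Let $D\subset\mathbb R$ have at most $K^2$ points, and let $g_j=2^{-j}g_0>0$. Let $\tau_j$ be the least $\tau\ge0$ with $\operatorname{dist}(\tau,D)\ge g_j$. Then*

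$$\sum_{j=0}^{J-1}\tau_j/g_j\le4(K^2+J).$$

*Proof.* The $\tau_j$ are nonincreasing. Redefine $\tau_J=0$, and let $N_j$ count the points of $D$ in $[\tau_{j+1},\tau_j)$. Every point of this interval is within $g_j$ of $D$. Points of $D$ outside the interval account for a length of at most $g_j$ at each end, so $\tau_j-\tau_{j+1}\le2g_j(N_j+1)$. With $u_j=\tau_j/g_j$, this reads $u_j-u_{j+1}/2\le2(N_j+1)$. Sum over $j$ and use $\sum_jN_j\le K^2$. ∎

### S2 Proof of Theorem 1

Condition (3) implies the hypothesis of Lemma 1, and we work on its event. All iterates are $k$-sparse. For an iterate $b$, write $\delta=\beta-b$, $s=\|\delta\|$ and $v=\delta/s$, so that $r_i(b)=\mu_i+x_i^T\delta+\varepsilon_i$. Call $i$ *regular* if $|\varepsilon_i|\le\omega$.

**Step 1: the score measures the error.** By (C1) and (D1), at most $2\gamma n$ indices have $|x_i^Tv|>T$. Therefore

$$|r_i(b)-\mu_i|\le Ts+\omega\quad\text{for all but at most }3\gamma n\text{ indices}. \tag{5}$$

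We claim that

$$s-\omega\le W(b)\le Ts+\omega. \tag{6}$$

The upper bound follows from (5). For the lower bound, suppose $s>W(b)+\omega$, and let $\mathcal A'$ be the centers of an optimal cover. All but at most $4\gamma n$ of the $x_i^T\delta$ are at distance less than $s$ from $\mathcal A'-\mathcal A$.

This set has at most $K^2$ points, so it misses $[4ls,4(l+1)s)$ for some $0\le l\le K^2$. Consequently $[4l+1,4l+3]$ contains at most $4\gamma n$ of the $x_i^Tv$. But its probability is at least $2\kappa^{-1}\exp\{-\kappa(4K^2+3)^2\}$, which exceeds $5\gamma$ for large $C_2$. This contradicts (D1).

Set $W_*=16T\omega$ in general, and $W_*=16T\omega/K^2$ if $\Delta\ge2(R+5)\omega$. Since $T\ge K^2$, we have $W_*\ge16\omega$. Consider a trial that starts with $W(b)>W_*$. By (6) it starts with $s\le s_0$. Since $2^J\le16T$, all $s_j$ are at least $\omega$ in the general case, and at least $\omega/K^2$ in the separated case.

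**Step 2: guessing the intercepts.** By (5), each point of $\mathcal G$ is within $(2T+3)s_0$ of $\mathcal A$. Hence $|\mathcal G|\le CK^5$.

Call a subgroup *large* if it has more than $6\gamma n$ members. At least one exists, as $6K\gamma<1$. By (5), the grid point nearest to the intercept of a large subgroup belongs to $\mathcal G$. With probability at least $(CK^5)^{-K}$, the set $\hat{\mathcal A}$ consists exactly of these grid points. Condition on this event.

**Step 3: subjects who cannot be masked.** For each $j<J$ we choose $\tau_j\ge0$ with

$$\operatorname{dist}(\tau_j,\mathcal A-\mathcal A)\ge(R+3)s_j+2\omega. \tag{7}$$

If $s_j\ge\omega$, take $\tau_j$ from Lemma 3 with $D=\mathcal A-\mathcal A$ and $g_j=(R+5)s_j$. If $s_j<\omega$, we are in the separated case and take $\tau_j=(R+5)\omega$.

Put $t_j=\tau_j/s_j$. Lemma 3, applied to one scale and then to all scales, gives

$$t_j\le8(R+5)K^2,\qquad \sum_jt_j\le(R+5)(6K^2+4J).$$

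Here the scales below $\omega$ contribute a geometric series. Define $L_j=\kappa(2t_j+1)^2+\log\kappa\ge1$. Then $L_j\le L=CK^4$, with a constant that does not depend on $C_1,\dots,C_4$. Choose $C_2$ so large that $14K\gamma\le e^{-L}$. As $J\le C\log(eK)$, we also have

$$\sum_{j<J}L_j\le CK^4. \tag{8}$$

Now let $\delta,s,v$ refer to the current $b'$ in phase $j$, and suppose $s_j/2<s\le s_j$. If $i$ is regular and $|x_i^T\delta-\tau_j|\le s$, then (7) gives

$$\operatorname{dist}(r_i(b'),\hat{\mathcal A})\ge(R+3)s_j+2\omega-s-\omega-s_J>Rs_j+\omega,$$

so $i\in E$. Since $\tau_j/s\le2t_j$, (C1) and (D1) yield

$$|E|\ge(2e^{-L_j}-2\gamma)n\ge e^{-L_j}n .$$

At most $7K\gamma n\le|E|/2$ subjects are irregular or belong to a subgroup that is not large. Every other member of $E$ has $|x_i^T\delta|\ge Rs_j-s_J\ge(R-1)s$. Thus $v^TM_Ev\ge(R-1)^2/2\ge2\kappa+5$. By (4) and (D2),

$$v^TV_Ev\ge4,\qquad \operatorname{tr}V_E\le19\kappa L_j .$$

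**Step 4: one move.** We have $P(u^Tv\ge1)\ge0.3$, and $P(\|u\|^2>190\kappa L_j)\le0.1$ by Markov's inequality. So with probability at least $1/5$, both $u^Tv\ge1$ and $\|u\|^2\le190\kappa L_j$. In that case

$$\Big\|\delta-\frac{s_ju}{2\|u\|^2}\Big\|^2\le s^2-\frac{s_j(s-s_j/4)}{\|u\|^2}\le s^2\Big(1-\frac1{380\kappa L_j}\Big).$$

Choose $C_1$ so that $\sqrt{q/(k-q)}\le1/(1520\kappa L)$. By Lemma 2, the move then multiplies $s$ by at most $1-1/(1520\kappa L_j)$.

**Step 5: a whole trial.** Suppose phase $j$ starts with $s\le s_j$. Imagine its moves continued indefinitely, and let $\sigma_j\ge0$ be the first time at which $s\le s_{j+1}$. By Step 4,

$$P(\sigma_j\le CL_j)\ge5^{-CL_j}.$$

Choose $C_3$ so that $\ell\ge CL$. The variable $\ell_j$ is independent of the moves. Hence the phase ends with $s\le s_{j+1}$ with probability at least $5^{-CL_j}/(\ell+1)$.

By Step 2 and (8), the trial ends with $s\le s_J$ with probability at least

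$$(CK^5)^{-K}(\ell+1)^{-J}\,5^{-C\sum_jL_j}\ge e^{-CK^4}.$$

On that event, (6) gives $W(b')\le s_0/8+\omega\le W(b)/2$.

The score never increases and starts at $W(0)\le\max_i|y_i|$. So $\lceil\Lambda\rceil$ successful trials bring it to $W_*$ or below. For large $C_4$, a Chernoff bound shows that this happens within $N$ trials with probability at least $1-1/n$. Then $\|b-\beta\|\le W_*+\omega$ by (6), and $T\le CK^2$ gives both error bounds.

Each trial takes polynomial time. In particular, $\mathcal G$ is found by checking $O(T2^J)$ grid points near each residual. Under (3), $N\le n(\Lambda+\log n)$ for large $n$. ∎

### S3 Proofs of Theorems 2 and 3

**Lemma 4.** *Assume (C1), (A1) and (A3). Suppose that $d^2\log^2(np)=o(\gamma^3n)$ for some $\gamma\le cK^{-7}$, with $c$ sufficiently small. Let $\omega\le s_*\le n\omega$ and $\Delta\ge2\lambda$. With probability tending to one, Algorithm 2 recovers the subgroups and the active set from every $k$-sparse starting point with $\|b-\beta\|\le s_*$.*

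*Proof.* Work on the event of Lemma 1 and on $\{\max_i|\varepsilon_i|\le\omega\}$. The version of $U(b)$ that uses the true pairs is $\Gamma\delta+\xi$, where

$$\Gamma=\frac1{n^2}\sum_{\mu_i=\mu_j}(x_i-x_j)(x_i-x_j)^T,\qquad \xi=\frac1{n^2}\sum_{\mu_i=\mu_j}(x_i-x_j)(\varepsilon_i-\varepsilon_j).$$

*Curvature.* Let $w$ be a $d$-sparse unit vector. There are at least $n^2/K$ ordered pairs with $\mu_i=\mu_j$. By (C1) and (D1), at most $n^2\{1/(4K)+\gamma\}\le n^2/(2K)$ pairs have $|w^T(x_i-x_j)|\le1/(8\kappa K)$. Together with (4), this gives

$$(128\kappa^2K^3)^{-1}\le w^T\Gamma w\le24\kappa. \tag{9}$$

*Noise.* Summing over subgroups $G$ with covariate means $\bar x_G$,

$$\xi=\frac2{n^2}\sum_G|G|\sum_{i\in G}(x_i-\bar x_G)\varepsilon_i .$$

Given $(X,\mu)$ and $\max_i|\varepsilon_i|\le\omega$, the errors are independent, identically distributed and bounded. In each coordinate the coefficients sum to zero, and by (4) their squares sum to at most $C/n$. Hoeffding's inequality gives $\|\xi\|_\infty\le C\omega\sqrt{\log(np)/n}$ with probability tending to one. This event does not involve $b$.

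*Wrong pairs.* Suppose $s\le s_*$, and let $\mathcal B=\{i:|x_i^T\delta|>\lambda/8\}$. We may assume $\omega\le\lambda/8$. For $i,j\notin\mathcal B$, we have $|r_i-r_j|\le\lambda$ exactly when $\mu_i=\mu_j$.

For any other pair, the scalar factors multiplying $x_i-x_j$ in $U(b)$ and in $\Gamma\delta+\xi$ differ by at most

$$\lambda+2\omega+|x_i^T\delta|+|x_j^T\delta|\le11(|x_i^T\delta|+|x_j^T\delta|).$$

By (D1), $|\mathcal B|\le\pi n$ with $\pi=2\exp\{-\lambda^2/(128\kappa s_*^2)\}+\gamma$. Use the Cauchy–Schwarz inequality, and apply (4) to the full sample and to a superset of $\mathcal B$ of size $\lceil\pi n\rceil$. This gives

$$|w^T\{U(b)-\Gamma\delta-\xi\}|\le C\Big\{\frac1n\sum_{i\in\mathcal B}(x_i^T\delta)^2+\pi s^2\Big\}^{1/2}\le Cs\sqrt{\pi\log(e/\pi)}.$$

For large $C_5$ and small $c$, we have $\pi\le2cK^{-7}$. The right side is then at most $s/(256\kappa^2K^3)$.

*Contraction.* Let $b^+$ be the next iterate, and let $S$ be the union of the supports of $b$, $b^+$ and $\beta$. Then $|S|\le d$, and $b^+$ is a hard thresholding of $z=\{b+U(b)/(24\kappa)\}_S$. By (9) and the last display,

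$$\|z-\beta\|\le(1-cK^{-3})s+\sqrt d\,\|\xi\|_\infty .$$

For large $C_1$, the factor in Lemma 2 uses up at most half of this contraction. Hence, for large $C_6$ and a new constant $c$,

$$\|b^+-\beta\|\le(1-cK^{-3})s+cK^{-3}\zeta/2 .$$

Since $\zeta=o(\omega)$, all iterates stay within $s_*$ of $\beta$. For large $C_7$, the last iterate has $s\le n^{-2}s_*+\zeta/2\le\zeta$.

*Recovery.* By (D3),

$$\max_i|x_i^T\delta|\le C\sqrt{d\log(np)}\,\zeta=o(K^3\gamma^{3/2}\omega)=o(\omega).$$

Every residual is therefore within $2\omega\le\lambda/4$ of its intercept, and cutting at gaps larger than $\lambda$ gives the true subgroups. By (A3), all nonzero coefficients exceed $2\zeta$ in size. Thresholding at $\zeta$ thus gives the true active set. ∎

**Proof of Theorem 2.** By (A1), (A2) and Theorem 1, the search ends with $\|b-\beta\|\le s_*=C\omega$ with probability tending to one. Assumption (A2) gives $\Delta\ge2\lambda$. Lemma 4 applies with $\gamma=e^{-C_2K^4}$, for $C_2$ large. ∎

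**Proof of Theorem 3.** Take $\gamma=cK^{-7}$. Then $d^2/\gamma^3=O(K^{37}q^2)$, so Lemma 1 applies.

Find a $q$-sparse $b$ all of whose residuals lie in $K$ intervals of radius $\omega$. This can be done by enumerating supports and assignments and solving linear programs. With probability tending to one $\beta$ is such a vector, so one exists.

For any such $b$, all the $x_i^T\delta$ lie in $K^2$ intervals of length $4\omega$. By (C1) and (D1), $1\le K^2(4\kappa\omega/s+\gamma)$, and hence $s\le8\kappa K^2\omega$. Apply Lemma 4 with $s_*=8\kappa K^2\omega$. ∎

### S4 A membership rule that hides the slope

Let $\phi$ be the standard normal density, and let $h_j$ be the orthonormal Hermite polynomials. In this section constants depend only on $m$.

**Lemma 5.** *For every $m\ge1$ and all sufficiently large $K$, there are random variables $t\sim N(0,1)$ and $\mu$, and an event $\mathcal E$, with the following properties.*

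*(a) The variable $\mu$ takes at most $K$ values, with gaps at least $c$ and each of probability at least $c/K$.*

*(b) $P(\mathcal E)\le C\exp(-cK^4)$, and $|t+\mu|\le CK^2$ outside $\mathcal E$.*

*(c) $\mathrm E\{h_j(t)1_{\mathcal E^c}\mid t+\mu\}=0$ for $1\le j\le m$.*

If all intercepts lay in one lattice, then $t+\mu$ would reveal $t$ modulo its spacing, and this would bias the conditional moments. We first remove that bias by using two incommensurable lattices.

*Proof.* **Step 1: splitting the normal density.** We find $\eta>0$ and continuous functions $f_1,f_2$ with $f_1+f_2=\phi$ and $\phi/4\le f_\iota\le3\phi/4$. With $\eta_1=\eta$ and $\eta_2=\sqrt2\eta$, they will satisfy

$$\sum_{l\in\mathbb Z}h_j(u+l\eta_\iota)f_\iota(u+l\eta_\iota)=\frac{1\{j=0\}}{2\eta_\iota},\qquad u\in\mathbb R,\quad 0\le j\le m,\quad \iota=1,2. \tag{10}$$

Write $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$ and $\Omega_\iota=(2\pi/\eta_\iota)\mathbb Z$. Say that a function is *flat* at a point if its derivatives of orders $0,\dots,m$ vanish there. By Poisson summation, (10) holds if $\hat f_\iota$ is flat on $\Omega_\iota\setminus\{0\}$ and $\hat f_\iota-\hat\phi/2$ is flat at zero. These are conditions of the type introduced by Strang and Fix (1973).

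It suffices to construct real continuous functions $\psi_1,\psi_2$, supported in $[-1,1]$ and bounded by $\phi(1)/8$, such that

- $\hat\psi_\iota+\hat\phi/2$ is flat on $\Omega_\iota\setminus\{0\}$;
- $\hat\psi_\iota$ is flat on all of $\Omega_{3-\iota}$.

Indeed, $f_1=\phi/2+\psi_1-\psi_2$ and $f_2=\phi/2+\psi_2-\psi_1$ then have all the required properties.

Fix $\iota$, and put $\varrho=\eta_\iota/\eta$, $\varrho'=\eta_{3-\iota}/\eta$ and $z_l=2\pi l/\varrho$. With $\operatorname{sinc}w=(\sin w)/w$, define

$$\hat\psi_\iota(z/\eta)=\sin^{m+1}(\varrho'z/2)\sum_{l\ne0}p_l(z-z_l)\operatorname{sinc}^{m+2}\{\varrho(z-z_l)/2\}, \tag{11}$$

where $p_l$ is the Taylor polynomial of degree $m$, at $w=0$, of

$$-\frac{\hat\phi\{(z_l+w)/\eta\}}{2\sin^{m+1}\{\varrho'(z_l+w)/2\}\operatorname{sinc}^{m+2}(\varrho w/2)} .$$

The ratio $\varrho'/\varrho$ is $\sqrt2$ or $1/\sqrt2$, so $|\sin(\varrho'z_l/2)|\ge c/|l|$. Since $\hat\phi(\xi)=e^{-\xi^2/2}$, the coefficients of $p_l$ are at most $C(|l|/\eta)^Ce^{-\pi^2l^2/\eta^2}$ in size when $\eta\le1$.

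For $r\le m$, the function $w^r\operatorname{sinc}^{m+2}(\varrho w/2)$ is a constant multiple of the transform of the $r$th derivative of a B-spline. That derivative is continuous and compactly supported. Shifting the frequency modulates it, and multiplying by the sine power takes a fixed linear combination of translates.

Thus (11) defines a continuous $\psi_\iota$ supported in $[-C\eta,C\eta]$, with

$$\|\psi_\iota\|_\infty\le C\eta^{-1}\sum_{l\ne0}(|l|/\eta)^Ce^{-\pi^2l^2/\eta^2}\to0\qquad(\eta\to0).$$

The series converges uniformly on a common compact support, so its transform may be differentiated term by term. The sine factor gives flatness on $\Omega_{3-\iota}$. At $z=z_l$, every term except the $l$th is flat, and the choice of $p_l$ makes $\hat\psi_\iota+\hat\phi/2$ flat. Taking the real part of $\psi_\iota$ preserves both properties, because the lattices are symmetric. Fix $\eta=\eta(m)$ small enough.

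**Step 2: isolating the tail points.** Draw $\iota$ uniformly from $\{1,2\}$ and $u$ uniformly from $[0,\eta_\iota)$. Put $t_l=u+l\eta_\iota$ and $\nu(l)=2\eta_\iota f_\iota(t_l)$. By (10), $\nu$ is a probability on $\mathbb Z$ under which $h_j(t_l)$ has mean zero for $1\le j\le m$. If $l$ is drawn from $\nu$, then $t_l$ is unconditionally standard normal. Also $c\phi(t_l)\le\nu(l)\le C\phi(t_l)$, uniformly in $(\iota,u)$.

Let $\mathcal L_0,\dots,\mathcal L_m$ be the Lagrange polynomials for the nodes $0,\dots,m$, and let $\delta_l$ denote a point mass. The signed measure

$$\chi_l=\delta_l-\sum_{r=0}^m\mathcal L_r(l)\delta_r$$

annihilates polynomials of degree at most $m$, and $|\mathcal L_r(l)|\le(|l|+m)^m$.

Choose $\nu_0>0$ such that $\nu(r)\ge2\nu_0$ for $0\le r\le m$. Put $w_l=\nu(l)(|l|+m)^m/\nu_0$, and choose $M\ge m$ with $\sum_{|l|>M}w_l\le1/2$. Both choices can be made uniformly in $(\iota,u)$. Define

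$$\nu^\flat=\nu-\sum_{|l|>M}\nu(l)\chi_l,\qquad \nu^{(l)}=\nu^\flat+\frac{\nu(l)}{w_l}\chi_l\quad(|l|>M).$$

The measure $\nu^\flat$ is a probability supported on $\{-M,\dots,M\}$. It is at least $\nu/2$ there, and at least $\nu_0$ at each node. Hence $\nu^{(l)}$ is a probability supported on $\{-M,\dots,M\}\cup\{l\}$. All these measures share the first $m$ moments of $\nu$, and

$$\nu=\Big(1-\sum_{|l|>M}w_l\Big)\nu^\flat+\sum_{|l|>M}w_l\nu^{(l)}. \tag{12}$$

**Step 3: assigning subgroups.** Let $B=\lfloor K/(8M+4)\rfloor$ and

$$\mathcal D=\{0,1,\dots,B-1\}\cup\{B,2B,\dots,B^2\}.$$

This is the elementary difference basis; see Rédei and Rényi (1949). It has $2B$ elements, and every integer $l$ with $|l|\le B^2$ is a difference of two of them.

Given $(\iota,u)$, draw a component of (12). Let $\mathcal E$ be the event that it is $\nu^{(l)}$ with $|l|>B^2$. Outside $\mathcal E$, choose $g\in\mathcal D$ as follows. For the component $\nu^\flat$, draw $g$ uniformly. For the component $\nu^{(l)}$, take a fixed $g\in\mathcal D$ with $g-l\in\mathcal D$.

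Now draw $l'$ from the selected component and set $t=t_{l'}$. On $\mathcal E$ put $\mu=0$. Otherwise put

$$\mu=o_\iota+\eta_\iota(g-l'),\qquad o_1=0,\quad o_2=\eta(B^2+3M+1).$$

The values of $\mu$ lie in the two sets $o_\iota+\eta_\iota(\mathcal D+\{-M,\dots,M\})$. These have at most $4B(2M+1)\le K$ points in total, with gaps at least $\eta$. Each point receives probability at least $c/B$ from the component $\nu^\flat$. This proves (a).

The normal tail gives $\sum_{|l|>B^2}w_l\le Ce^{-cB^4}$. Outside $\mathcal E$,

$$t+\mu=o_\iota+u+\eta_\iota g,$$

which is $O(K^2)$. This proves (b).

The last expression is determined before $l'$ is drawn, as is the event $\mathcal E$. Under every component, $h_j(t_{l'})$ has mean zero for $1\le j\le m$. This proves (c). ∎

### S5 Proofs of Theorem 4 and Corollary 1

Put $m=\lceil6/(a\epsilon)\rceil$ and $\theta=q^{-\epsilon/2}$, so that $\theta^{m+1}\le n^{-3}$. Choose $C_*$ so that $P(\mathcal E)\le n^{-3}$ in Lemma 5 for large $n$.

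To define $P_v$, draw $(t,\mu)$ from Lemma 5. Let $x$ be $tv$ plus an independent standard normal vector in $v^\perp$. Set $y=t+\mu+\varepsilon$, with independent $\varepsilon\sim N(0,\sigma^2)$ and $\sigma=(\log n)^{-2}$. Then $x\sim N(0,I_p)$, model (1) holds with $\beta=v$, and the law of $(t,y)$ does not depend on $v$.

**Proof of Theorem 4(i).** Let $P_v'$ be $P_v$ conditioned on $\mathcal E^c\cap\{|\varepsilon|\le1\}$, with expectation $\mathrm E'$. For large $n$, this changes the mean of any query by at most $1/(2n)$. Let $Q'$ be the product of the standard normal law of $x$ and the law of $y$ under $P'_v$, and let $L_v=dP_v'/dQ'$.

The density of $(t,y)$ under $P_v'$ satisfies $p'(t,y)\le2\phi(t)/\sigma$, and $y$ is confined to an interval of length $CK^2$. Therefore

$$\mathrm E_{Q'}L_v^2=\iint\frac{p'(t,y)}{\phi(t)}\,p'(t\mid y)\,dt\,dy\le\frac{CK^2}{\sigma}\le n .$$

By Lemma 5(c), the Hermite expansion of $L_v$ is

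$$L_v=1+\sum_{j>m}\mathrm E'\{h_j(t)\mid y\}\,h_j(x^Tv).$$

Each coefficient has second moment at most $\mathrm E'h_j(t)^2\le2$. Since $\mathrm Eh_j(x^Tv)h_{j'}(x^Tv')=1\{j=j'\}(v^Tv')^j$, we obtain

$$|\mathrm E_{Q'}(L_v-1)(L_{v'}-1)|\le4\theta^{m+1}\le4n^{-3}\qquad\text{when }|v^Tv'|\le\theta\le1/2 .$$

Hoeffding's inequality and a union bound give a set $\mathcal V$ of $\lfloor\exp(q^{1-\epsilon}/4)\rfloor$ admissible slopes with pairwise inner products at most $\theta$ in size.

Fix a query $g$, and let $S$ be the set of $v\in\mathcal V$ with $\mathrm E_{P'_v}g-\mathrm E_{Q'}g>1/(2n)$. By the Cauchy–Schwarz inequality,

$$\frac{|S|^2}{4n^2}\le\mathrm E_{Q'}\Big\{\sum_{v\in S}(L_v-1)\Big\}^2\le n|S|+\frac{4|S|^2}{n^3},$$

so $|S|\le8n^3$ for large $n$. The same holds for $-g$. Hence $\mathrm E_{Q'}g$ is a valid answer under $P_v$ for all but at most $16n^3$ members of $\mathcal V$.

Give this answer whenever it is valid, and the exact mean otherwise. Fix the random seed of an algorithm making at most $H$ queries. Its transcript and output are the same for all but at most $16n^3H$ members of $\mathcal V$. That output is at distance less than $1/2$ from at most one member.

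The average success probability is thus at most $(16n^3H+1)/|\mathcal V|$. As $\log n=O(\log q)$, success probability $1/2$ requires $H\ge\exp(q^{1-\epsilon}/5)$ for large $n$. ∎

**Proof of Theorem 4(ii).** Let $A_j=\mathrm E[\mathrm E\{h_j(t)\mid y\}^2]$, so that $A_0=1$ and $A_j\le1$. For $1\le j\le m$, Lemma 5(c) and the independence of $\varepsilon$ give $\mathrm E\{h_j(t)\mid y\}=\mathrm E\{h_j(t)1_{\mathcal E}\mid y\}$. Hence

$$A_j\le\mathrm Eh_j(t)^21_{\mathcal E}\le\{\mathrm Eh_j(t)^4\,P(\mathcal E)\}^{1/2}\le Cn^{-3/2}.$$

Let $D=q^{1-\epsilon}$, and let $\mathbf y$ be the vector of responses. Expand $F=\sum_{|\alpha|\le D}F_\alpha(\mathbf y)H_\alpha(X)$ in orthonormal Hermite products, and put $c_\alpha(\mathbf y)=\mathrm E_P\{H_\alpha(X)\mid\mathbf y\}$. Then

$$\mathrm E_PF-\mathrm E_QF=\sum_{\alpha\ne0}\mathrm EF_\alpha c_\alpha,\qquad \operatorname{Var}_QF\ge\sum_{\alpha\ne0}\mathrm EF_\alpha^2 .$$

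Since $c_0=1$, it suffices to show that $\sum_{|\alpha|\le D}\mathrm Ec_\alpha^2\le1+o(1)$.

For one observation and a multi-index of degree $j$,

$$\mathrm E\{H_\alpha(x)\mid x^Tv=t\}=(j!/\alpha!)^{1/2}v^\alpha h_j(t).$$

Moreover, $v$ is independent of $\mathbf y$. With $v'$ an independent copy of $v$, the multinomial theorem gives

$$\sum_{|\alpha|\le D}\mathrm Ec_\alpha^2=\sum_{j_1+\dots+j_n\le D}A_{j_1}\cdots A_{j_n}\,\mathrm E(v^Tv')^{j_1+\dots+j_n}.$$

Khintchine's inequality yields $\mathrm E|v^Tv'|^j\le(j/q)^{j/2}\le\theta^j$ for $1\le j\le D$. The sum is therefore at most

$$\Big(\sum_{j\ge0}A_j\theta^j\Big)^n\le\exp\{n(Cn^{-3/2}+2n^{-3})\}=1+o(1).\qquad∎$$

**Proof of Corollary 1.** If $K\le c(\log n)^{1/4}$, the left side of (3) is at most $n^{Cc^4+2a+o(1)}$. This is $o(n)$ for small $c$, so (i) follows from Theorem 2.

For (ii), the models of Theorem 4 satisfy (C1) with $\kappa=3$, and (A1) with $\omega=2(\log n)^{-3/2}$. Their gaps are bounded below, while $K^2\omega\sqrt{\log(eK)}\to0$. Their nonzero coefficients have size $q^{-1/2}$, so (A3) holds because $a<1/2$. Thus (A2) and all hypotheses of Theorem 3 are satisfied. ∎
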